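# On the limits of Fourier features for embedding quantum kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embedding quantum kernels (EQKs) are inner products of data-dependent quantum states. Gil-Fuster, Eisert and Dunjko showed that a smooth shift-invariant kernel has an efficient EQK whenever its Fourier transform can be sampled efficiently. In this work, we ask how far this route reaches. Our kernels are smooth and shift-invariant. An efficient approximation is one that a uniform polynomial-time quantum algorithm produces for any inverse-polynomial error and any polynomially large box, up to a polynomial rescaling and offset. We first show that a kernel has an efficient embedding into pure states if and only if Fourier features for it can be found efficiently. Our main result is that this fails for mixed states. Relative to a classical oracle, we construct a periodic kernel on $\mathbb R^d$ that has an efficient EQK, while finding Fourier features with error $1/4$ takes more than $2^{d/3}/d$ queries. Relative to that oracle, this EQK has no efficient approximation by fidelity kernels, projected quantum kernels, or EQKs on logarithmically many qubits. Finally, without oracles, efficient evaluation always implies efficient Fourier features if and only if $\mathsf{BQP}=\mathsf{QCMA}$ as promise classes.

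## I. Introduction

Quantum kernel methods map classical data to quantum states and compare them by an inner product [1, 2]. The feature states are usually pure, which gives a *fidelity kernel*. The general definition of an *embedding quantum kernel* (EQK), $\operatorname{tr}\{\rho(x)\rho(x')\}$, also allows mixed states.

Gil-Fuster, Eisert and Dunjko [3] asked which kernels have efficient EQKs. For a smooth shift-invariant kernel, they draw random Fourier features [4] and load the resulting classical vector into a small quantum state. This is efficient if the Fourier transform of the kernel can be sampled efficiently [3, Corollary 8]. They left open whether such sampling follows from the ability to evaluate the kernel.

Their recipe uses logarithmically many feature qubits, and all its feature vectors fit in classical memory. This suggests a further question: *Do Fourier features already reach every shift-invariant kernel that has an efficient EQK?*

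We answer both questions for smooth shift-invariant kernels, with efficiency understood as in Definition 2. Our results are as follows.

1. Efficient pure-state embeddings, efficient classical feature vectors and efficient Fourier features cover exactly the same kernels (Theorem 1).
2. Relative to a classical oracle, mixed states cover strictly more. We give a kernel with an efficient EQK whose Fourier features take exponentially many queries to find (Theorem 2). This is our main result.
3. Every efficiently evaluable family has efficient Fourier features if and only if the promise classes $\mathsf{BQP}$ and $\mathsf{QCMA}$ coincide (Theorem 5). If they differ, the sampling question of Ref. [3] has a negative answer.

Section II fixes definitions, and Section III discusses earlier work. Sections IV, V and VI treat the three results in order. Open questions are in Section VII, and Section VIII concludes. Two lemmas are proved in the appendices.

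## II. Preliminaries

### A. Notation

We write $e_i$ for standard basis vectors and apply $\lfloor\cdot\rfloor$ coordinatewise. Constants in $O(\cdot)$ are absolute. A *classical oracle* is a table of signs $t_\alpha\in\{\pm1\}$, queried in superposition by the gate $|\alpha,b\rangle\mapsto t_\alpha^{\,b}|\alpha,b\rangle$ with $b\in\{0,1\}$. Both $\mathsf{BQP}$ and $\mathsf{QCMA}$ denote promise classes. The latter has classical witnesses and quantum verifiers.

### B. Shift-invariant kernels

**Definition 1 (Smooth family).** A *smooth family* $\{k_s\}$ is indexed by a set of strings $s$, called specifications. Each $k_s\colon\mathbb R^d\to\mathbb R$ is twice continuously differentiable, $k_s(x-x')$ is a positive semi-definite (PSD) kernel, $k_s(0)=1$, and $|\partial_i^2k_s(0)|\le B$ for all $i$. The numbers $d$ and $B\ge1$ are efficiently computable from $s$ and at most $\operatorname{poly}(|s|)$.

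These are the smoothness hypotheses of Ref. [3]. By Bochner's theorem, $k(\Delta)=\mathbb E\cos\langle\omega,\Delta\rangle$ for a random frequency $\omega$ with $\mathbb E\,\omega_i^2\le B$. Hence

$$1-k(\eta e_i)\le B\eta^2/2,\qquad |k(\Delta)-k(\Delta')|\le\sqrt B\,\|\Delta-\Delta'\|_1.\tag{1}$$

We use the random Fourier features theorem [4, Claim 1] in the following form. For $D=O(d\varepsilon^{-2}\log(dBR/\varepsilon))$ independent copies $\omega_j$ of $\omega$, the function $D^{-1}\sum_j\cos\langle\omega_j,\Delta\rangle$ is within $\varepsilon$ of $k$ on $[-R,R]^d$ with probability at least $1-\varepsilon$.

### C. Notions of efficiency

**Definition 2 (Efficiency).** Each property below asks for one quantum algorithm that receives $s$, any $R\ge1$ and any $\varepsilon\le1/4$. It must run in time $\operatorname{poly}(|s|,R,1/\varepsilon)$ and succeed with probability at least $1-\varepsilon$. The constants $\lambda\ge1$ and $\beta\ge0$ obey the same polynomial bound. Points $x,x',\Delta$ range over $[-R,R]^d$ and are read to polynomially many bits.

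- **(E) Evaluation.** Given also $\Delta$, output $k_s(\Delta)$ to within $\varepsilon$.
- **(M) Mixed-state embedding.** Output $\lambda,\beta$ and a circuit that maps $x$ to a purification of a state $\rho(x)$, such that for all $x,x'$,
$$|\lambda\operatorname{tr}\{\rho(x)\rho(x')\}-\beta-k_s(x-x')|\le\varepsilon .$$
- **(P) Pure-state embedding.** As in (M), with $1-\operatorname{tr}\{\rho(x)^2\}\le\varepsilon/\lambda$ for all $x$.
- **(C) Classical features.** Output $\beta$ and a quantum procedure that estimates a real vector $z(x)$ of polynomial length, such that $|\langle z(x),z(x')\rangle-\beta-k_s(x-x')|\le\varepsilon$ for all $x,x'$. The procedure reaches any inverse-polynomial accuracy and failure probability in polynomial time.
- **(F) Fourier features.** Output frequencies $\omega_j$ and weights $p_j\ge0$ such that $|\sum_jp_j\cos\langle\omega_j,\Delta\rangle-k_s(\Delta)|\le\varepsilon$ for all $\Delta$.

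Property (P) covers fidelity kernels, even if their circuits leave workspace behind. It also covers every EQK with $\lambda=1$ and $\beta=0$, because $k(0)=1$.

Property (C) covers EQKs on logarithmically many qubits, by tomography. It also covers the efficient constructions of Ref. [3], including efficient composition kernels and projected quantum kernels [5], by Propositions 9 and 11 of Ref. [3].

Efficient sampling from the Fourier transform implies (F). The swap test shows that (M) implies (E).

## III. Related work

The closest work is Ref. [3], which proves that Fourier sampling suffices for an efficient embedding. It gives no converse or lower bound. Refs. [6–8] study when random Fourier features match the performance of quantum learning models, and Ref. [9] describes fidelity kernels as tensor networks. We instead compare the cost of constructing different representations of one kernel.

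Fourier sampling of a function whose values are pure states is a standard extension of Simon's algorithm [10], used for example in Ref. [11]. Theorem 1 combines it with the transport of states along a path, due to Aharonov and Ta-Shma [12], and with the block encoding of density matrices [13].

Gheorghiu, Jacobs, Mehraban and Motamedi [14] proved that the abelian state hidden subgroup problem for mixed states is $\mathsf{QSZK}$-hard. Their setting compares states by fidelity, which the swap test does not estimate for general mixed states. For an EQK, the hidden subgroup must be visible in Hilbert–Schmidt inner products of inverse-polynomial size. We prove hardness, relative to an oracle, under this requirement.

Our oracle is a variant of Aaronson's Forrelation distribution [15]. Çakan [16] also prepares states by averaging signs from random classical oracles, and we claim no novelty for that idea. Simulating oracles from copies of a state is an established method [17, 18], which we carry out by Lindeberg's replacement argument. The main new ingredient is Lemma 4. Its proof draws on Zhandry's query recording [19], the semi-classical search bound of Ambainis, Hamburg and Unruh [20], and quantum maximal correlation [21].

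Theorem 5 assembles known tools. Its hardness direction follows an idea of Fortnow and Grochow [22], who applied Simon's algorithm to complete invariants of equivalence relations. Its other direction adapts the halving algorithm of Bshouty et al. [23].

## IV. The equivalence of pure-state embeddings and Fourier features

We begin by showing that, for pure states, the recipe of Ref. [3] loses only polynomial factors. The difficulty is that an embedding circuit may leave data-dependent workspace behind, which destroys interference between inputs. Smoothness lets us remove it.

**Theorem 1 (Pure states and Fourier features).** For every smooth family, properties (F), (C) and (P) are equivalent. This also holds relative to any classical oracle.

*Proof.* **(F) implies (C).** Take Fourier features for radius $2R$. Let $z(x)$ have the entries $\sqrt{p_j}\cos\langle\omega_j,x\rangle$ and $\sqrt{p_j}\sin\langle\omega_j,x\rangle$.

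**(C) implies (P).** Take $z,\beta$ for accuracy $\varepsilon/10$. Put $u=z/\|z\|$ and $c=\langle u(x),u(x')\rangle$. Since $|\|z\|^2-1-\beta|\le\varepsilon/10$, the number $(1+\beta)c-\beta$ is within $\varepsilon/5$ of $k(x-x')$.

Embed $x$ as the normalization of $|\bot\rangle+\theta|u(x)\rangle$, where $|\bot\rangle$ is an extra basis vector and $\theta^2=\varepsilon/(1+\beta)$. With $\lambda=(1+\beta)(1+\theta^2)^2/(2\theta^2)$, the rescaled fidelity is

$$(1+\beta)\Big(\frac1{2\theta^2}+c+\frac{\theta^2c^2}2\Big).$$

The first term joins the offset, and the last contributes at most $\varepsilon/2$. It suffices to estimate $u(x)$ with error and failure probability a small multiple of $\varepsilon/\lambda$.

**(P) implies (F).** Let $\delta$ be a small constant times $\varepsilon^2/d^2$. Choose powers of two $\ell\ge dR/\delta$ and $\eta\le\delta^2/(d\ell B)$, each within a factor two of its bound, and put $L=\ell/\eta$. Request the embedding for radius $\ell$ and accuracy $\varepsilon'=\delta^2/(dL)$.

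For $y\in\{0,\dots,L-1\}^d$, let $\rho_y=\rho(\eta y)$, with top eigenvector $\phi_y$. The top eigenvalue is at least the purity, so $\|\rho_y-|\phi_y\rangle\langle\phi_y|\|_1\le2\varepsilon'/\lambda$. Taking $x=x'$ gives $|\lambda-\beta-1|\le2\varepsilon'$. Therefore

$$\lambda\big(1-|\langle\phi_y|\phi_{y'}\rangle|^2\big)=1-k(\eta y-\eta y')+O(\varepsilon').\tag{2}$$

*Step 1: Removing the workspace.* Let $U_y$ prepare the purification of $\rho_y$ on fresh ancillas. Apply $U_y$, swap its feature register with a register $\mathsf A$, and apply $U_y^\dagger$. The block of this unitary in which the ancillas start and end in $|0\rangle$ acts on $\mathsf A$ as $\rho_y$.

Fix a coordinatewise path $0=y_0,y_1,\dots,y_n=y$ of length $n=dL$ in which consecutive points are equal or adjacent. Prepare the purification of $\rho_0$ with feature register $\mathsf A$, and let $\sqrt r\,|\phi_0\rangle|\gamma\rangle$ be its top Schmidt term. Apply the above unitary for $y_1,\dots,y_n$, and call the result $|W_y\rangle$.

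The overlap of $|W_y\rangle$ with the ideal state $|0\rangle|\phi_y\rangle|\gamma\rangle$ is $\sqrt r\,\langle\phi_y|\rho_{y_n}\cdots\rho_{y_1}|\phi_0\rangle$. Replace each $\rho_{y_i}$ by the projector onto $\phi_{y_i}$, and use Eqs. (1) and (2). The overlap has modulus at least

$$1-dL\cdot O(B\eta^2+\varepsilon')/\lambda=1-O(\delta^2/\lambda).$$

So $|W_y\rangle$ is within trace distance $O(\delta/\sqrt\lambda)$ of its ideal state. By Eq. (2), any two ideal states are within trace distance $O(1/\sqrt\lambda)$. Squared distances therefore change by $O(\delta/\lambda)$, and $G(y,y')=|\langle W_y|W_{y'}\rangle|^2$ satisfies

$$\lambda G(y,y')-(\lambda-1)=k(\eta y-\eta y')+O(\delta).\tag{3}$$

*Step 2: Sampling frequencies.* Prepare $L^{-d/2}\sum_y|y\rangle|W_y\rangle|\overline{W_y}\rangle$, where the last factor uses the complex conjugate circuit. Oracle gates are real and self-inverse, so this also works with an oracle. Apply the Fourier transform over $\mathbb Z_L^d$ to the first register and measure $j\in(-L/2,L/2]^d$. The distribution $q$ of $j$ obeys

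$$\sum_jq_j\cos\frac{2\pi\langle j,t\rangle}L=L^{-d}\sum_yG(y,\,y+t\bmod L).$$

Set $\omega_j=2\pi j/\ell$ and $p_j=\lambda q_j-(\lambda-1)\mathbf 1[j=0]$, and let $f(\Delta)=\sum_jp_j\cos\langle\omega_j,\Delta\rangle$. For a grid point $\eta t\in[-R,R]^d$, the sum $y+t$ wraps around for at most a fraction $dR/\ell\le\delta$ of all $y$. Equation (3) gives $f(\eta t)=k(\eta t)+O(\delta)$.

The weight $p_0$ is the average of the left side of Eq. (3) over all $y,y'$. As $k$ is PSD, $p_0\ge-O(\delta)$.

Now replace $q$ by the empirical distribution of $O(\lambda^2\delta^{-2}d\log(L/\varepsilon))$ samples. By Hoeffding's inequality and a union bound, $p_0$ and all $f(\eta t)$ move by at most $\delta$, except with probability $\varepsilon/2$. Replace $p_0$ by $\max(p_0,0)$. This leaves polynomially many non-negative weights, and the error on the grid is still $O(\delta)$.

*Step 3: Leaving the grid.* We have $\sum_jp_j(1-\cos\eta\omega_{j,i})=f(0)-f(\eta e_i)=O(\delta)$. Also $|\eta\omega_{j,i}|\le\pi$, and $\theta^2\le5(1-\cos\theta)$ on $[-\pi,\pi]$. Cauchy–Schwarz gives $\sum_jp_j\eta|\omega_{j,i}|=O(\sqrt\delta)$.

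Rounding $\Delta$ towards zero onto the grid thus changes $f$ by $O(d\sqrt\delta)$. By Eq. (1), it changes $k$ by at most $\delta$. The total error is at most $\varepsilon$. ∎

## V. A mixed-state embedding beyond Fourier features

The proof above transports one feature state to the next. Mixed states can vary continuously in another way, by shifting weight between orthogonal states. We now use this freedom to build an EQK that hides its own period.

Let $d\ge2$. Write $\tau_a(t)=a^{-1}\max(0,1-|t|/a)$ for the triangular density, and let $h=\tau_1*\tau_{1/d}$. This cubic spline is twice continuously differentiable and vanishes for $|t|\ge3/2$. It has $h(0)=1-1/(3d)$ and $h''(0)=-2d$. For nonzero $w\in\{0,1\}^d$, define

$$\Lambda_w=4\mathbb Z^d+\{0,2w\},\qquad k_w(\Delta)=\frac1{c_d}\sum_{v\in\Lambda_w}\prod_{i=1}^dh(\Delta_i-v_i),$$

where $c_d=h(0)^d\ge2/3$.

This is a smoothed, periodic form of the random binning kernel [4]. Let $a$ be uniform on $[0,1)^d$ and let $u,u'$ be uniform on $[0,1/d]^d$, all independent. In one dimension, $\Pr[\lfloor x+a\rfloor-\lfloor x'+a\rfloor=v]=\tau_1(x-x'-v)$. Hence

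$$c_d\,k_w(x-x')=\Pr\big[\lfloor x+a+u\rfloor-\lfloor x'+a+u'\rfloor\in\Lambda_w\big].\tag{4}$$

For fixed $a$, the right side is an inner product of two distributions on $\mathbb Z^d/\Lambda_w$. So $k_w$ is PSD, and it satisfies Definition 1 with $B=3d$. Moreover,

$$k_w(2y)=\mathbf 1\big[y\in\{0,w\}\big]\qquad\text{for }y\in\{0,1\}^d.\tag{5}$$

**Theorem 2 (Mixed states beyond Fourier features).** There are strings $w_d$ and a classical oracle relative to which the family $\{k_{w_d}\}$, specified by $s=1^d$, satisfies the following.

1. It has property (M) on all of $\mathbb R^d$, with $\beta=0$ and $\lambda=O(d\varepsilon^{-2}\log(d/\varepsilon))$.
2. Take any uniform quantum algorithm with at most $2^{d/3}/d$ queries. For all large $d$, it outputs Fourier features with error at most $1/4$ on $[-2,2]^d$ with probability less than $3/4$.

By Theorem 1, the family therefore has none of the properties (F), (C) and (P) relative to this oracle.

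We give each bin a random state that depends only on its coset of $\Lambda_w$. That state is supplied together with an unrelated one, which the embedding discards. Put $K=4^d$ and $N=K^{44}$, and make the following independent choices.

- Draw a uniform nonzero $w\in\{0,1\}^d$. Call $z$ and $z+2w$ in $\mathbb Z_4^d$ *partners*.
- For each pair of partners, draw one uniform vector $\psi_z=\psi_{z+2w}\in\{\pm N^{-1/2}\}^N$.
- For each $z$, draw a uniform vector $\gamma_z\in\{\pm N^{-1/2}\}^N$.

Set $\Psi_z=\psi_z\otimes\gamma_z$. For a unit vector $\Psi$, write $\xi_\Psi=(|\bot\rangle+|\Psi\rangle)/\sqrt2$. Lemma 3 stores $\Psi$ in a classical table that reveals little more than copies of $\xi_\Psi$ do. Lemma 4 shows that such copies hide $w$.

**Lemma 3 (Classical encoding of a state).** For every $\Psi\in\{\pm2^{-m/2}\}^{2^m}$ there is a distribution $\mathcal D(\Psi)$ on sign tables $t$ of length $2^{m+1}$ with two properties.

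(a) A fixed circuit with two queries and $O(m)$ gates prepares an $m$-qubit state $\varphi_t$ with $\mathbb E\,\varphi_t=c\Psi$, where $c\ge1/e$.

(b) For each $L$ there is a unitary $V$, independent of $\Psi$, acting on the query register, ancillas and $L$ copies of $\xi_\Psi$. It is the identity when the control bit is $0$. Replacing all queries of a $T$-query algorithm by $V$ changes its average acceptance probability by $O(T^3m^{3/2}/\sqrt L)$.

**Lemma 4 (The period stays hidden).** For each $z\in\mathbb Z_4^d$, let register $z$ hold $n=K^{20}$ copies of $\xi_{\Psi_z}$. An *access* is a unitary $\sum_z|z\rangle\langle z|\otimes V_z$, where $V_z$ acts on the remaining workspace and on register $z$. An algorithm that touches the registers only through $T\ge1$ accesses outputs $w$ with probability at most

$$\frac{40\,T^3}{2^d-1}+O(1/K).$$

The proofs are in Appendices A and B.

*Proof of Theorem 2.* For each $d$, independently, draw the vectors above. For each $z$, put $Q=K^4$ independent tables from $\mathcal D(\Psi_z)$ into the oracle. Addresses have $O(d)$ bits.

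**The embedding.** Let $\bar\varphi_z$ be the mean of the $Q$ states $\varphi_t$ belonging to $z$. Then $\mathbb E\|\bar\varphi_z-c\Psi_z\|^2\le1/Q$. By Markov's inequality, two events hold with probability $1-O(1/K)$:

- $\|\bar\varphi_z-c\Psi_z\|\le1/K$ for all $z$;
- $|\langle\psi_z|\psi_{z'}\rangle|^2\le1/K$ whenever $z-z'\notin\{0,2w\}$.

By the Borel–Cantelli lemma, almost surely both hold for all but finitely many $d$. For the exceptions, we hardwire $w_d$.

Run the circuit of Lemma 3(a) on a uniform superposition of the $Q$ tables, and project the table index onto the uniform state. For large $d$, this succeeds with probability $\|\bar\varphi_z\|^2\ge1/10$ and leaves a state within $O(1/K)$ of $\Psi_z$. Make up to $O(\log(1/\varepsilon))$ attempts and discard the second tensor factor. The resulting states $\varrho(z)$ satisfy

$$\operatorname{tr}\{\varrho(z)\varrho(z')\}=\mathbf 1\big[z-z'\in\{0,2w\}\big]+O(\varepsilon+1/K).\tag{6}$$

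If $\varepsilon<1/K$, we have time to find $w$ by swap tests over all candidates. Whenever $w$ is known, we let $\varrho(z)$ be a basis state naming the pair of $z$. So the error in Eq. (6) can always be made $O(\varepsilon)$.

> **Algorithm 1: Mixed-state binning**
>
> *Setup:* Draw shifts $a_1,\dots,a_J$ uniformly from $[0,1)^d$.
>
> *Input:* A point $x\in\mathbb R^d$.
> 1. Draw $j\in\{1,\dots,J\}$ and $u\in[0,1/d]^d$ uniformly.
> 2. Compute $z=\lfloor x+a_j+u\rfloor\bmod4$.
> 3. Return $|j\rangle\langle j|\otimes\varrho(z)$.

Let $\rho(x)$ be the average output, and let $\kappa_a(x,x')$ be the probability in Eq. (4) conditioned on $a$. Equation (6) gives

$$J\operatorname{tr}\{\rho(x)\rho(x')\}=\frac1J\sum_j\kappa_{a_j}(x,x')+O(\varepsilon).$$

Each $\kappa_a$ takes values in $[0,1]$, has period $4$ in every coordinate, and is $d$-Lipschitz in the $1$-norm. Apply Hoeffding's inequality on a grid of spacing $\varepsilon/d^2$. For $J=O(d\varepsilon^{-2}\log(d/\varepsilon))$, the average is within $O(\varepsilon)$ of $c_dk_w(x-x')$ everywhere, except with probability $\varepsilon$.

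Rounding $x,a_j,u$ to $O(\log(d/\varepsilon))$ binary places changes the distribution of each bin by $O(\varepsilon)$. Taking $\lambda=J/c_d$ and rescaling $\varepsilon$ proves claim 1.

**The lower bound.** By Eq. (5), Fourier features with error $1/4$ determine $w$ without further queries. So consider an algorithm that tries to output $w$ with $T\le2^{d/3}/d$ queries. Tables for other dimensions are independent of the instance, and we fix them.

Condition on $w$ and all $\Psi_z$. The $K^5$ tables are then independent, and we replace them one at a time using Lemma 3(b) with $L=K^{16}$. The success probability changes by $O(K^5T^3d^{3/2}/K^8)=O(1/K)$.

Each query has become one access to registers holding $QL=K^{20}$ copies. By Lemma 4, the success probability, averaged over the oracle, is $O(1/d^3)$. Markov's inequality and the Borel–Cantelli lemma show that almost surely it reaches $3/4$ for only finitely many $d$. There are countably many uniform algorithms, so almost every draw satisfies both claims. ∎

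**Remark (Scope of the bound).** Grover search with swap tests finds $w$ with $2^{d/2}\operatorname{poly}(d)$ queries, so the true cost is $2^{\Theta(d)}$. Uniformity cannot be dropped, since short lists of Fourier features always exist [4] and could be given as advice.

## VI. Fourier features from kernel evaluations

We now turn to the sampling question of Ref. [3]. No oracle is needed here.

**Theorem 5 (Evaluation versus Fourier features).** Property (E) implies property (F) for every smooth family if and only if $\mathsf{BQP}=\mathsf{QCMA}$ as promise classes.

We use two published results.

- *Unique witnesses* [24]. Every $\mathsf{QCMA}$ problem has a randomized polynomial-time reduction to verifier circuits with the following guarantee. A no-instance always gives a circuit that accepts every witness with probability at most $1/3$. With inverse-polynomial probability, a yes-instance gives a circuit that accepts one witness with probability at least $2/3$ and all others with probability at most $1/3$.
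- *Uniform generation* [25]. With an $\mathsf{NP}$ oracle, one can sample a uniform satisfying input of a satisfiable Boolean circuit in randomized polynomial time, with exponentially small failure probability.

*Proof.* **Suppose that (E) always implies (F).** Let $s$ describe a verifier with a unique witness $w\in\{0,1\}^d$ in the above sense. By padding, assume $d\ge2$ and $w\ne0$. Put $k_s=k_w$. The verifier decides membership in $\Lambda_w$, so sampling Eq. (4) gives (E).

Obtain Fourier features for $R=4$ and $\varepsilon$ a small constant times $d^{-4}$. Normalize the weights, draw a frequency $\omega$, and round $2\omega/\pi$ to $\nu\in\mathbb Z^d$. Since $k_w(4e_i)=1$, we have $\mathbb E[1-\cos4\omega_i]=O(\varepsilon)$. Hence $\mathbb E|\omega_i-\pi\nu_i/2|=O(\sqrt\varepsilon)$, and for all $y\in\{0,1\}^d$,

$$\big|\mathbb E(-1)^{\langle\nu,y\rangle}-k_w(2y)\big|=O(d\sqrt\varepsilon)\le\frac1{100d}.$$

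Draw $4d$ such vectors $\nu$. By Eq. (5), all are orthogonal to $w$ modulo $2$ with probability at least $0.98$. Some other nonzero $y$ is orthogonal to all of them with probability at most $2^d(0.51)^{4d}<0.02$. So Gaussian elimination finds $w$.

To decide a $\mathsf{QCMA}$ problem, repeat the reduction polynomially often. Run this procedure each time with a time limit, and test every candidate with the amplified verifier. This is a $\mathsf{BQP}$ algorithm.

**Suppose that $\mathsf{BQP}=\mathsf{QCMA}$.** In particular, $\mathsf{NP}\subseteq\mathsf{BQP}$. Take a family with (E).

Let $\mathcal H$ consist of all lists of $D$ frequencies with entries of bounded size and precision. Identify a list with the average of its cosines. By the random Fourier features theorem and Markov's inequality, polynomial bounds on $D$, size and precision ensure that some $f^*\in\mathcal H$ is within $\varepsilon/20$ of $k$ on the box.

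The kernel and all members of $\mathcal H$ have polynomial Lipschitz constants. So there is a grid $\Gamma$ such that an average of members with error at most $0.9\varepsilon$ on $\Gamma$ has error at most $\varepsilon$ on the box. Both $\log|\mathcal H|$ and $\log|\Gamma|$ are polynomial.

We keep a list of pairs $(\Delta,v)$ with $|v-k(\Delta)|\le\varepsilon/10$. Let $\mathcal H'$ contain the members within $\varepsilon/5$ of every recorded value, with cosines computed deterministically to error $\varepsilon/100$. It always contains $f^*$.

In each round, average polynomially many uniform samples from $\mathcal H'$. By Hoeffding's inequality, the result $f$ is within $\varepsilon/10$ of the mean $\bar f$ of $\mathcal H'$ on all of $\Gamma$.

Now ask whether some $\Delta\in\Gamma$ with a given binary prefix has $|f(\Delta)-k(\Delta)|$ above a given threshold. With an inverse-polynomial gap, this is a $\mathsf{QCMA}$ problem, by (E). Fix the $b$ bits of $\Delta$ in turn, lowering the threshold by $\varepsilon/(10b)$ at each step. We either certify error at most $0.9\varepsilon$ on $\Gamma$ and output $f$, or find a point $\Delta$ with error at least $0.7\varepsilon$.

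In the second case, we record $\Delta$ with an estimate $v$. Then $|\bar f(\Delta)-v|\ge\varepsilon/2$. Surviving members are within $0.21\varepsilon$ of $v$, and all members are within $2.1$ of $v$. So at least a fraction $\varepsilon/10$ of $\mathcal H'$ is removed. The algorithm stops after $O(\varepsilon^{-1}\log|\mathcal H|)$ rounds, and amplifying the subroutines makes the total failure probability at most $\varepsilon$. ∎

Since exact Fourier sampling implies (F), efficient evaluation does not imply efficient Fourier sampling unless $\mathsf{BQP}=\mathsf{QCMA}$.

## VII. Outlook

### A. Removing the oracle

By Theorem 5, a family with (M) but not (F), and no oracle, would separate $\mathsf{BQP}$ from $\mathsf{QCMA}$. We do not know whether such a family follows from a standard hardness assumption. The kernels used in Section VI are not known to have efficient embeddings.

### B. The amount of mixing

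Theorem 1 covers states of rank one, while the rank in Algorithm 1 grows with $d$ and $1/\varepsilon$. It remains open whether embeddings of constant rank always yield Fourier features. The exact exponent in Theorem 2, which lies between $1/3$ and $1/2$, is also open.

## VIII. Conclusion

For smooth shift-invariant kernels, the notions of efficiency in Definition 2 are ordered as

$$(\mathrm F)\iff(\mathrm C)\iff(\mathrm P)\implies(\mathrm M)\implies(\mathrm E).$$

All five coincide exactly when $\mathsf{BQP}=\mathsf{QCMA}$ as promise classes. The Fourier feature route of Ref. [3] reaches everything that pure states reach. Relative to a classical oracle, it misses some efficient mixed-state EQKs, so no relativizing argument can extend it to all of them.

## References

[1] V. Havlíček et al., Supervised learning with quantum-enhanced feature spaces, Nature 567, 209 (2019).

[2] M. Schuld and N. Killoran, Quantum machine learning in feature Hilbert spaces, Phys. Rev. Lett. 122, 040504 (2019).

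[3] E. Gil-Fuster, J. Eisert and V. Dunjko, On the expressivity of embedding quantum kernels, arXiv:2309.14419.

[4] A. Rahimi and B. Recht, Random features for large-scale kernel machines, NeurIPS (2007).

[5] H.-Y. Huang et al., Power of data in quantum machine learning, Nat. Commun. 12, 2631 (2021).

[6] J. Landman et al., Classically approximating variational quantum machine learning with random Fourier features, arXiv:2210.13200.

[7] R. Sweke et al., Potential and limitations of random Fourier features for dequantizing quantum machine learning, arXiv:2309.11647.

[8] M. Sahebi et al., On dequantization of supervised quantum machine learning via random Fourier features, arXiv:2505.15902.

[9] S. Shin, R. Sweke and H. Jeong, Quantum kernels through the lens of entangled tensor kernels, arXiv:2503.20683.

[10] D. Simon, On the power of quantum computation, SIAM J. Comput. 26, 1474 (1997).

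[11] K. Eisenträger, S. Hallgren, A. Kitaev and F. Song, A quantum algorithm for computing the unit group of an arbitrary degree number field, STOC (2014).

[12] D. Aharonov and A. Ta-Shma, Adiabatic quantum state generation and statistical zero knowledge, STOC (2003).

[13] G. H. Low and I. L. Chuang, Hamiltonian simulation by qubitization, Quantum 3, 163 (2019).

[14] A. Gheorghiu, D. Jacobs, S. Mehraban and A. Motamedi, Quantum state isomorphism problems for groups, arXiv:2605.12615.

[15] S. Aaronson, BQP and the polynomial hierarchy, STOC (2010).

[16] A. Çakan, Classical oracle separation of QMA from the QCMA hierarchy and quantum cryptography even when P = QCMA, arXiv:2611.26574.

[17] S. Lloyd, M. Mohseni and P. Rebentrost, Quantum principal component analysis, Nat. Phys. 10, 631 (2014).

[18] E. Tang, J. Wright and M. Zhandry, Conjugate queries can help, arXiv:2510.07622.

[19] M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, CRYPTO (2019).

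[20] A. Ambainis, M. Hamburg and D. Unruh, Quantum security proofs using semi-classical oracles, CRYPTO (2019).

[21] S. Beigi, A new quantum data processing inequality, J. Math. Phys. 54, 082202 (2013).

[22] L. Fortnow and J. Grochow, Complexity classes of equivalence problems revisited, Inf. Comput. 209, 748 (2011).

[23] N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan and C. Tamon, Oracles and queries that are sufficient for exact learning, J. Comput. Syst. Sci. 52, 421 (1996).

[24] D. Aharonov, M. Ben-Or, F. Brandão and O. Sattath, The pursuit of uniqueness: extending Valiant–Vazirani theorem to the probabilistic and quantum settings, Quantum 6, 668 (2022).

[25] M. Bellare, O. Goldreich and E. Petrank, Uniform generation of NP-witnesses using an NP-oracle, Inf. Comput. 163, 510 (2000).

## Appendix A: Encoding a state in a classical oracle

Here we prove Lemma 3. Index the table by $\alpha\in\{1,2\}\times\{0,1\}^m$, and define the unit vectors

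$$v_{1,i}=e_i,\qquad v_{2,j}=\sum_i(-1)^{i\cdot j}\Psi_ie_i .$$

Draw a standard Gaussian vector $g\in\mathbb R^{2^m}$ and put $G_\alpha=\langle g,v_\alpha\rangle$. Given $g$, draw independent signs $t_\alpha$ with means $\sin G_\alpha$. This defines $\mathcal D(\Psi)$.

**Proof of (a).** Starting from $|0^m\rangle$, apply Hadamard gates, the phases $t_{2,\cdot}$, Hadamard gates again, and the phases $t_{1,\cdot}$. The amplitudes are

$$\varphi_t(i)=2^{-m}\,t_{1,i}\sum_j(-1)^{i\cdot j}t_{2,j}.$$

Standard Gaussians $G,G'$ with correlation $r$ satisfy $\mathbb E[\sin G\sin G']=e^{-1}\sinh r$. The correlation of $G_{1,i}$ and $G_{2,j}$ is $(-1)^{i\cdot j}\Psi_i$. Hence $\mathbb E\,\varphi_t(i)=e^{-1}\sinh\Psi_i=c\Psi_i$, with $c=e^{-1}2^{m/2}\sinh2^{-m/2}\ge1/e$.

**Proof of (b).** Add one ancilla qubit in state $|0\rangle$ for each $\alpha$. Replace the sign $t_\alpha$ by the following observable on that qubit:

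$$\sigma_xe^{-iG_\alpha\sigma_y}=\cos G_\alpha\,\sigma_x+\sin G_\alpha\,\sigma_z .$$

These observables commute and have eigenvalues $\pm1$. Their outcomes are independent with means $\sin G_\alpha$. Expanding in their joint eigenbasis shows that the acceptance probability is unchanged.

A query is now $V_0\exp(i\sum_\alpha G_\alpha Y_\alpha)$. Here $V_0$ is the controlled $\sigma_x$, and $Y_\alpha=-|\alpha,1\rangle\langle\alpha,1|\otimes\sigma_y^{(\alpha)}$. The $Y_\alpha$ have norm one and orthogonal supports. Write $G=L^{-1/2}\sum_{l=1}^LG^{(l)}$ with independent copies of $G$. The query becomes

$$V_0\prod_{l=1}^L\exp\Big(iL^{-1/2}\sum_\alpha G^{(l)}_\alpha Y_\alpha\Big).\tag{A1}$$

Next, define operators that do not depend on $\Psi$:

$$C_{1,i}=\sqrt2\,|i\rangle\langle\bot|,\qquad C_{2,j}=\sqrt2\sum_i(-1)^{i\cdot j}|i\rangle\langle i|,$$

$$X_\alpha=C_\alpha\otimes|1\rangle\langle0|+C_\alpha^\dagger\otimes|0\rangle\langle1| .$$

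Then $C_\alpha\xi_\Psi=v_\alpha$ and $\|X_\alpha\|=\sqrt2$. In the state $\xi_\Psi\otimes|0\rangle$,

$$\langle X_\alpha\rangle=0,\qquad\langle X_\alpha X_{\alpha'}\rangle=\langle v_\alpha,v_{\alpha'}\rangle=\mathbb E[G_\alpha G_{\alpha'}].\tag{A2}$$

Define $V$ by replacing each $G_\alpha^{(l)}$ in Eq. (A1) with $X_\alpha$ acting on the $l$-th copy. It is the identity when the control bit is $0$.

We make this replacement for one $l$ at a time, in all $T$ queries. In the factor being replaced, write $\theta$ for $L^{-1/2}$, and let $Z_\alpha$ stand for $G_\alpha^{(l)}$ or $X_\alpha$. Let $P_Z(\theta)$ be the acceptance probability. Its $r$-th derivative is a sum of $(2T)^r$ terms, each with $r$ insertions of $\pm i\sum_\alpha Y_\alpha\otimes Z_\alpha$.

At $\theta=0$, the $l$-th copy enters only through these insertions. By Eq. (A2), $P_G$ and $P_X$ therefore agree to second order.

Each insertion has norm at most $\max_\alpha\|Z_\alpha\|$, and $\mathbb E\max_\alpha|G_\alpha|^3=O(m^{3/2})$. So both third derivatives are $O(T^3m^{3/2})$ for all $\theta$. By Taylor's theorem, one replacement costs $O(T^3m^{3/2}L^{-3/2})$. Summing over $l$ proves the claim. ∎

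## Appendix B: The lower bound for the hidden period

Here we prove Lemma 4. The idea is that an operation on one register cannot imitate an operation on its partner. Branches of the computation that touch different partners then barely interfere.

### 1. Removing repeated indices

Measuring $\xi_{\psi\otimes\gamma}^{\otimes n}$ in the standard basis gives $n$ independent symbols. Each is $\bot$ with probability $1/2$, and otherwise a uniform pair $(i,j)\in[N]^2$. With probability at least $1-n^2/N=1-K^{-4}$, no first index and no second index repeats.

Let $\zeta(\psi,\gamma)$ be the normalized projection onto such strings. Putting $\zeta$ in all $K$ registers changes the success probability by at most $K^{-3/2}$.

Group the strings by their sets $I$ and $J$ of first and second indices:

$$\zeta(\psi,\gamma)=\sum_{|I|=|J|\le n}\chi_I(\psi)\chi_J(\gamma)\sqrt{p(I,J)}\,|I,J\rangle .$$

Here $\chi_I(\psi)=\prod_{i\in I}\operatorname{sign}\psi_i$. The vectors $|I,J\rangle$ are orthonormal and independent of $\psi,\gamma$. The distribution $p$ is invariant under permutations of the first index, so $\Pr_p[i\in I]\le n/N$ for each $i$.

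### 2. Partners are weakly correlated

For an operator $A$ on one register, put $F_A(\psi)=\mathbb E_\gamma\langle\zeta|A|\zeta\rangle$. Let $\sigma=\mathbb E|\zeta\rangle\langle\zeta|$ and $\mu=2n^2/N$. We claim that

$$\mathbb E_\psi|F_A-\mathbb EF_A|^2\le\mu\operatorname{tr}\{\sigma A^\dagger A\}.\tag{B1}$$

Averaging over $\gamma$ forces the same $J$ in bra and ket. The Fourier coefficient of $F_A$ at a set $U\ne\emptyset$ is therefore

$$\widehat F_A(U)=\sum\sqrt{p(I',J)\,p(I,J)}\;\langle I',J|A|I,J\rangle .$$

The sum runs over $I,J$ such that $I'=I\triangle U$ satisfies $|I'|=|I|=|J|$. Any such term has $|U|\le2n$. It also has $I'\cap U\neq\emptyset$, because $I'$ and $I$ are different sets of equal size. Hence the weights $p(I',J)$ sum to at most $|U|\,n/N\le\mu$. By Cauchy–Schwarz,

$$|\widehat F_A(U)|^2\le\mu\sum p(I,J)\,|\langle I\triangle U,J|A|I,J\rangle|^2 .$$

Summing over $U$ gives at most $\mu\sum p(I,J)\|A|I,J\rangle\|^2=\mu\operatorname{tr}\{\sigma A^\dagger A\}$. Parseval's identity gives Eq. (B1).

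### 3. Two seminorms

Let $\sigma_w$ be the average state of all registers given $w$. It is a tensor product over pairs of partners. Let $\sigma_0=\sigma^{\otimes K}$.

Consider maps $A=\sum_y|y\rangle\otimes A_y$, where $y$ runs over basis states of the workspace and $A_y$ acts on the registers. Define

$$\|A\|_w^2=\operatorname{tr}\{\sigma_wA^\dagger A\},\qquad\|A\|_0^2=\operatorname{tr}\{\sigma_0A^\dagger A\}.$$

Both seminorms are invariant under left multiplication by unitaries.

Call an operator $A$ on one register *centered* if $\operatorname{tr}\{\sigma A\}=0$. Every operator on a register is uniquely a multiple of the identity plus a centered operator. This splits any map as above into *components* $(y,S)$, which are centered on the registers in $S\subseteq\mathbb Z_4^d$ and the identity elsewhere. Different components are orthogonal for $\|\cdot\|_0$.

Call $A$ *pair-free* if no $S$ occurring in it contains two partners. We claim that

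$$\|A\|_w\le\sqrt2\,\|A\|_0\qquad\text{for pair-free }A.\tag{B2}$$

On one pair, a pair-free operator has the form $c\,\mathbb I+A'\otimes\mathbb I+\mathbb I\otimes A''$ with $A',A''$ centered. Its two squared seminorms differ only by $2\operatorname{Re}\mathbb E_\psi[\overline{F_{A'}}F_{A''}]$. By Eq. (B1), this is at most $\mu(\|A'\|_0^2+\|A''\|_0^2)$.

So on this subspace, the Gram matrix for $\|\cdot\|_w$ is at most $1+\mu$ times the one for $\|\cdot\|_0$. Inequalities between PSD matrices are preserved by tensor products. Tensoring over all pairs and the workspace gives the factor $(1+\mu)^{K/2}\le2$, which proves Eq. (B2).

### 4. Tracking the algorithm

Defer all measurements. After $\tau$ accesses, the algorithm is an isometry $A_\tau$ of the above form, independent of $w$. Write $A_{\tau+1}=U_\tau A_\tau$, where $U_\tau$ is an access followed by a workspace unitary.

Initially only $S=\emptyset$ occurs. An access with address $z$ can change $S$ only at $z$. Hence $|S|\le\tau$ in $A_\tau$.

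Let $\Pi$ keep the components $(y,S)$ for which the partner of the address in $y$ lies in $S$. A given component is kept for at most $T$ values of $w$. Therefore

$$\delta^2:=\sum_{\tau<T}\|\Pi A_\tau\|_0^2\qquad\text{satisfies}\qquad\mathbb E_w\,\delta^2\le\frac{T^2}{2^d-1}.\tag{B3}$$

Define $\tilde A_0=A_0$ and $\tilde A_{\tau+1}=U_\tau(1-\Pi)\tilde A_\tau$. An access can complete a pair only in a component kept by $\Pi$, so every $\tilde A_\tau$ is pair-free. The difference $E_\tau=A_\tau-\tilde A_\tau$ obeys

$$E_{\tau+1}=U_\tau\big(\Pi A_\tau+(1-\Pi)E_\tau\big)=U_\tau\big(E_\tau+\Pi\tilde A_\tau\big).$$

The first expression and orthogonality give

$$\|E_{\tau+1}\|_0^2=\|\Pi A_\tau\|_0^2+\|E_\tau\|_0^2-\|\Pi E_\tau\|_0^2 .$$

Summing over $\tau$ yields $\|E_T\|_0^2+\sum_{\tau<T}\|\Pi E_\tau\|_0^2=\delta^2$. Hence $\|E_T\|_0\le\delta$, and Cauchy–Schwarz gives $\sum_{\tau<T}\|\Pi\tilde A_\tau\|_0\le2\sqrt T\,\delta$. The second expression and Eq. (B2) then give $\|E_T\|_w\le2\sqrt{2T}\,\delta$.

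Let $P_w$ project the workspace onto the output $w$. Since $P_w\tilde A_T$ is pair-free,

$$\|P_wA_T\|_w\le\|P_w\tilde A_T\|_w+\|E_T\|_w\le\sqrt2\,\big(\|P_wA_T\|_0+3\sqrt T\,\delta\big).$$

The square of the left side is the success probability given $w$. Also $\sum_w\|P_wA_T\|_0^2\le1$. Squaring, averaging over $w$ and using Eq. (B3) bounds the success probability by

$$\frac{4+36\,T^3}{2^d-1}\le\frac{40\,T^3}{2^d-1}.$$

Adding the error $K^{-3/2}$ from the first step proves Lemma 4. ∎
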